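\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,xspace}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QUIC}{{\sc QUIC}\xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Quadratic Convergence of QUIC\\
for Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \QUIC algorithm of Hsieh, Sustik, Dhillon and Ravikumar computes the $\ell_1$-regularized Gaussian maximum likelihood estimator by Newton steps on a changing set of free variables. Its main guarantee is that the iterates converge to the optimum from any starting point, at an asymptotically quadratic rate. We give a short, self-contained proof of this theorem. Earlier analyses establish convergence first and then obtain the rate by a second argument. We obtain both from one inequality, which bounds the error after a step by the square of the step. The proof needs no limit points, proximal mappings or identification of the support. It applies to every instance that has a solution, including degenerate ones on which a lemma of the original proof fails.
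\end{abstract}

\section{Introduction}

The edges of a Gaussian Markov random field correspond to the nonzero off-diagonal entries of its inverse covariance matrix. When there are many variables and few samples, this matrix is commonly estimated by adding an $\ell_1$ penalty to the negative log-likelihood \citep{YL07,BEA08,FHT08}. The \QUIC algorithm of \citet{HSDR13} is a standard solver for the resulting convex program. At each iteration it freezes the zero entries that already satisfy their optimality conditions, minimizes a penalized quadratic model over the other entries, and performs a line search.

The main theorem of \citet[Theorem~4]{HSDR13} states that \QUIC converges quadratically to the optimum. Its proof uses eight lemmas and four propositions and has three stages. A block coordinate descent argument gives convergence. Convergence is then used to argue that the iterates acquire the sign pattern of the solution. Finally, the rate is taken from a theorem of \citet{Dunn80} on constrained Newton methods. This raises a question: \textit{can both the convergence and its rate be read off from a single Newton step?}

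In this paper we show that they can. Let $X_t$ be the iterates, $D_t$ the Newton directions and $X^*$ the optimum. The proof consists of two facts:
(i) the line search forces $D_t\to0$ and eventually takes full steps;
(ii) every sufficiently short full step satisfies
\begin{equation}\label{eqn:intro}
  \|X_{t+1}-X^*\|\le K\|D_t\|^2 .
\end{equation}
Convergence is then immediate, and the rate follows from the triangle inequality. The obstacle to \eqref{eqn:intro} is that the frozen entries leave a residual of first order in $D_t$. However, the error in a frozen entry is, up to sign, an entry of $X^*$. It is therefore either zero or bounded away from zero, and in both cases it is at most a constant times its own square. This lets strong convexity absorb the residual, without our knowing which entries were frozen correctly.

Section~\ref{sec:background} sets up the problem and discusses earlier proofs. Section~\ref{sec:method} describes the algorithm and proves (i). Section~\ref{sec:converge} proves (ii) and the main theorem. It also recovers the convergence theorem of \citet{HSDR13} for general blocks, although the main proof no longer needs it. Section~\ref{sec:example} gives an example in which the iterates never acquire the sign pattern of the solution.

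{\sc Notation.} The variables are real symmetric $p\times p$ matrices, with inner product $\ip{X}{Y}=\tr(XY)$, and $X\succ0$ means that $X$ is positive definite. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Products are estimated by $\|BV\|,\|VB\|\le\|B\|_2\|V\|\le\|B\|\|V\|$. Sets of index pairs are symmetric: they contain $(j,i)$ whenever they contain $(i,j)$. Finally, $\partial|y|$ is $\{\operatorname{sign}y\}$ for $y\ne0$ and $[-1,1]$ for $y=0$.

\section{Background and Related Work}\label{sec:background}

Given a sample covariance matrix $S\succeq0$ and a symmetric matrix $\Lambda=[\lambda_{ij}]$ of nonnegative weights, the problem is to minimize
\begin{equation}\label{eqn:primal}
  f(X)=-\log\det X+\ip{S}{X}+h(X),\qquad h(X)=\sum_{i,j}\lambda_{ij}|X_{ij}|,
\end{equation}
over $X\succ0$. We set $f=+\infty$ elsewhere. The smooth part of $f$ is strictly convex, with gradient $S-X^{-1}$. The subdifferential $\partial h(Y)$ consists of the symmetric $Z$ with $Z_{ij}\in\lambda_{ij}\partial|Y_{ij}|$ for all $i,j$.

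We use the textbook optimality condition. If $q$ is convex and differentiable on an open convex domain, then $Y$ minimizes $q+h$ among the matrices that agree with $Y$ outside an index set $J$ if and only if
\begin{equation}\label{eqn:kkt}
  -(\nabla q(Y))_{ij}\in\lambda_{ij}\partial|Y_{ij}|\quad\text{for all }(i,j)\in J.
\end{equation}
In particular, $X^*\succ0$ minimizes $f$ if and only if $(X^*)^{-1}-S\in\partial h(X^*)$.

Our only assumption on the data is that
\begin{equation}\label{eqn:assume}
  \text{there is }A\succ0\text{ with }|A_{ij}-S_{ij}|\le\lambda_{ij}\text{ for all }i,j.
\end{equation}
This holds whenever $f$ has a minimizer, with $A=(X^*)^{-1}$. It also follows directly from either of the hypotheses in \citet[Lemma~3 and the remark after it]{HSDR13}. If $S_{ii}>0$ for all $i$ and $\lambda_{ij}>0$ for $i\ne j$, take $A=(1-\epsilon)S+\epsilon\diag(S)$ with $\epsilon>0$ small, as in \citet{DGK08}. If $\lambda_{ii}>0$ for all $i$, take $A=S+\diag(\Lambda)$.

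The shortest general analysis of proximal Newton methods that we know is that of \citet{LSS14}. It bounds the step size from below using a Lipschitz gradient, and deduces convergence from the fact that the direction vanishes only at an optimum. It then proves that full steps are accepted using a Lipschitz Hessian, and obtains the rate from the nonexpansiveness of scaled proximal mappings. \citet{TKC13,TKC15} replace the Lipschitz assumptions by self-concordance, and treat a damped phase and a full-step phase separately. In these works every variable is free at every step. The natural way to carry them over to \QUIC is to add the block descent argument of \citet{TY09} for convergence, and then a lemma that the support of $X^*$ is eventually free. Compared with that route, our proof has one line search estimate in place of two. It omits the separate convergence argument, the lemma on the support, and the proximal mappings. Recent work has pursued greater generality: \citet{Lauga26} places a variant of \QUIC in a nonconvex block framework based on the Kurdyka--\L{}ojasiewicz property, and \citet{LW26} study superlinear convergence to degenerate solutions.

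Several of our ingredients are known, and we prove them where they are used. The descent inequality \eqref{eqn:delta} appears in \citet{TY09}. The step size calculation specializes the usual one for self-concordant functions \citep[Section~9.6]{BV04}, which \citet{TKC13} extended to composite objectives. Bounding a subgradient at the new iterate by the square of the step, and then applying strong convexity, is the approach of \citet{DN22} to regularized steps on all variables. It is the closest precedent for \eqref{eqn:intro}. The subgradient in Section~\ref{sec:guarantee} is assembled as in \citet{BST14} and \citet{CPR16}. What we add is the treatment of the frozen entries in \eqref{eqn:gap} and \eqref{eqn:key}, which yields \eqref{eqn:intro} before convergence is known.

\section{The Quadratic Approximation Method}\label{sec:method}

An iteration selects a set of variables, computes a Newton direction on that set, and chooses a step size. Sections~\ref{sec:direction} and~\ref{sec:step} hold for any selection rule. As in the analysis of \citet{HSDR13}, the direction is computed exactly. When discussing one iteration, we write $X\succ0$ for the current iterate and $W=X^{-1}$.

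\subsection{The Newton Direction}\label{sec:direction}

\begin{definition}
For an index set $J$, the Newton direction $D=D_J(X)$ is the minimizer of the strongly convex function
\[
  \Delta\mapsto\ip{S-W}{\Delta}+\tfrac12\ip{W\Delta W}{\Delta}+h(X+\Delta)
\]
over the symmetric matrices $\Delta$ that vanish outside $J$.
\end{definition}

By \eqref{eqn:kkt}, the direction is characterized by
\begin{equation}\label{eqn:newton}
  (W-S-WDW)_{ij}\in\lambda_{ij}\partial|X_{ij}+D_{ij}|\quad\text{for all }(i,j)\in J.
\end{equation}
We attach two numbers to it:
\[
  \delta=\ip{S-W}{D}+h(X+D)-h(X),\qquad r=\|W^{1/2}DW^{1/2}\|.
\]
Summing the subgradient inequalities given by \eqref{eqn:newton} over $J$ yields $h(X+D)-h(X)\le\ip{W-S-WDW}{D}$. Since $\ip{WDW}{D}=r^2$, this says that
\begin{equation}\label{eqn:delta}
  \delta\le-r^2 .
\end{equation}

\subsection{The Step Size}\label{sec:step}

The Armijo rule has parameters $0<\sigma<1/2$ and $0<\beta<1$. It selects the first $\alpha$ among $1,\beta,\beta^2,\dots$ for which
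\begin{equation}\label{eqn:armijo}
  f(X+\alpha D)\le f(X)+\sigma\alpha\delta .
\end{equation}
Because $u-\log(1+u)=u^2/2+O(u^3)$ and $1-\sigma>1/2$, we can fix $\theta\in(0,1)$ such that
\begin{equation}\label{eqn:scalar}
  u-\log(1+u)\le(1-\sigma)u^2\quad\text{for }|u|\le\theta .
\end{equation}

\begin{proposition}\label{prop:accept}
Condition \eqref{eqn:armijo} holds for every $\alpha\in(0,1]$ with $\alpha r\le\theta$.
\end{proposition}
\begin{proof}
The eigenvalues $\mu_k$ of $W^{1/2}DW^{1/2}$ satisfy $\sum_k\mu_k=\ip{W}{D}$ and $\sum_k\mu_k^2=r^2$. Hence $|\alpha\mu_k|\le\theta<1$, so $X+\alpha D\succ0$, and $\det(X+\alpha D)=\det X\prod_k(1+\alpha\mu_k)$. Using in turn the convexity of $h$, \eqref{eqn:scalar} and \eqref{eqn:delta},
\begin{align*}
  f(X+\alpha D)-f(X)&\le\alpha\delta+\sum_k\big(\alpha\mu_k-\log(1+\alpha\mu_k)\big)\\
  &\le\alpha\delta+(1-\sigma)\alpha^2r^2\le\sigma\alpha\delta .\qedhere
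\end{align*}
\end{proof}

Thus the line search terminates. Given any $X_0\succ0$ and any index sets $J_0,J_1,\dots$, the iteration
\begin{equation}\label{eqn:iteration}
  X_{t+1}=X_t+\alpha_tD_t,\qquad D_t=D_{J_t}(X_t),
\end{equation}
with Armijo step sizes $\alpha_t$ is well defined. By \eqref{eqn:delta} and \eqref{eqn:armijo}, it stays in the level set $U=\{X: f(X)\le f(X_0)\}$.

\begin{lemma}\label{lem:level}
There are $m,M>0$ such that $mI\preceq X\preceq MI$ for all $X\in U$. Moreover, $f$ has a unique minimizer $X^*$, which lies in $U$.
\end{lemma}
\begin{proof}
Let $a>0$ be the smallest eigenvalue of the matrix $A$ in \eqref{eqn:assume}. If $X\succ0$ has eigenvalues $x_k$, then $\ip{S}{X}+h(X)\ge\ip{A}{X}\ge a\tr X$, so
\[
  f(X)\ge\sum_k(ax_k-\log x_k).
\]
The function $ax-\log x$ is bounded below and tends to $+\infty$ as $x\to0$ and as $x\to\infty$. For $X\in U$, this confines every $x_k$ to a fixed interval $[m,M]\subset(0,\infty)$. Since $f$ is continuous on the positive definite matrices, $U$ is compact and $f$ attains its minimum. Strict convexity gives uniqueness.
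\end{proof}

\begin{proposition}\label{prop:steps}
In \eqref{eqn:iteration} we have $D_t\to0$, and $\alpha_t=1$ for all large $t$.
\end{proposition}
\begin{proof}
Let $r_t$ be the value of $r$ at iteration $t$. Either $\alpha_t=1$, or $\alpha_t/\beta$ was rejected, in which case $\alpha_tr_t>\beta\theta$ by Proposition~\ref{prop:accept}. Hence
\[
  f(X_t)-f(X_{t+1})\ge\sigma\alpha_tr_t^2\ge\sigma\min\{r_t^2,\ \beta\theta r_t\}.
\]
Since $f$ is bounded below, $r_t\to0$. So $\|D_t\|\le Mr_t\to0$, and Proposition~\ref{prop:accept} gives $\alpha_t=1$ whenever $r_t\le\theta$.
\end{proof}

\subsection{The Free and Fixed Variables}

\QUIC updates the complement of a \emph{fixed set} $F_t$, chosen so that
\begin{equation}\label{eqn:fixed}
  (X_t)_{ij}=0\quad\text{and}\quad|(S-X_t^{-1})_{ij}|\le\lambda_{ij}\qquad\text{for all }(i,j)\in F_t .
\end{equation}
The remaining variables are \emph{free}. \citet{HSDR13} fix every pair that satisfies \eqref{eqn:fixed}, and their pseudocode uses the strict inequality instead. Algorithm~\ref{alg:quic} allows any set of such pairs, so it covers both conventions.

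\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\QUIC \citep{HSDR13}}\label{alg:quic}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$S$, $\Lambda$, a matrix $X_0\succ0$, and parameters $0<\sigma<1/2$, $0<\beta<1$.}
\Output{The iterates $X_t$.}
\For{$t=0,1,\ldots$}{
  Choose $F_t$ satisfying \eqref{eqn:fixed}, and let $J_t$ be its complement.\;
  Compute $D_t=D_{J_t}(X_t)$.\;
  Find $\alpha_t$ by the Armijo rule \eqref{eqn:armijo}, and set $X_{t+1}=X_t+\alpha_tD_t$.\;
}
\end{algorithm}

\section{Convergence Analysis}\label{sec:converge}

We measure the distance to the optimum through the following form of strong convexity.

\begin{lemma}\label{lem:error}
Let $Y\in U$, $Z\in\partial h(Y)$ and $E=Y-X^*$. Then
\[
  \|E\|^2\le M^2\ip{S-Y^{-1}+Z}{E}.
\]
\end{lemma}
\begin{proof}
Put $W^*=(X^*)^{-1}$. Since $W^*-S\in\partial h(X^*)$, we have $\ip{Z}{E}\ge h(Y)-h(X^*)\ge\ip{W^*-S}{E}$. As $W^*-Y^{-1}=W^*EY^{-1}$, it follows that
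\[
  \ip{S-Y^{-1}+Z}{E}\ge\tr(W^*EY^{-1}E)=\|(W^*)^{1/2}EY^{-1/2}\|^2\ge\|E\|^2/M^2.\qedhere
\]
\end{proof}

\subsection{Convergence for General Blocks}\label{sec:guarantee}

We first recover Theorem~2 of \citet{HSDR13}, which allows any selection rule that visits all variables regularly. The proof of the main theorem does not use this subsection.

\begin{theorem}\label{thm:block}
Suppose that, for some $T$, any $T$ consecutive sets $J_t$ together contain all index pairs. Then the iterates \eqref{eqn:iteration} converge to $X^*$.
\end{theorem}
\begin{proof}
Write $W_t=X_t^{-1}$, and let $t$ be so large that all steps from $t-T$ on are full. For each pair $(i,j)$, let $s\in[t-T,t-1]$ be the last iteration before $t$ with $(i,j)\in J_s$, and put $Z_{ij}=(W_s-S-W_sD_sW_s)_{ij}$. Since $(X_t)_{ij}=(X_s+D_s)_{ij}$, condition \eqref{eqn:newton} gives $Z\in\partial h(X_t)$. Moreover,
\[
  |(S-W_t+Z)_{ij}|=\big|\big(W_s(X_t-X_s)W_t-W_sD_sW_s\big)_{ij}\big|
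  \le\frac{2}{m^2}\sum_{k=t-T}^{t-1}\|D_k\|,
\]
which tends to zero by Proposition~\ref{prop:steps}. Lemma~\ref{lem:error} now gives $\|X_t-X^*\|\le M^2\|S-W_t+Z\|\to0$.
\end{proof}

\subsection{Quadratic Convergence of QUIC}\label{sec:rate}

We now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eqn:assume}. For every $X_0\succ0$, the iterates of Algorithm~\ref{alg:quic} converge to the unique minimizer $X^*$ of $f$. With $m$ and $M$ as in Lemma~\ref{lem:level}, they satisfy
\[
  \|X_{t+1}-X^*\|\le\frac{8M^2}{m^3}\,\|X_t-X^*\|^2\quad\text{for all large }t.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:steps} we may take $t$ so large that $\alpha_t=1$. Write $W=X_t^{-1}$, $D=D_t$, $Y=X_{t+1}=X_t+D$ and $E=Y-X^*$. Let $R$ agree with $WDW$ on $F_t$ and vanish elsewhere. Then
\[
  Z=W-S-WDW+R
\]
belongs to $\partial h(Y)$. On the free set this is \eqref{eqn:newton}. On the fixed set, \eqref{eqn:fixed} gives $Y_{ij}=0$ and $|Z_{ij}|=|(W-S)_{ij}|\le\lambda_{ij}$. From $W-Y^{-1}=WDY^{-1}=Y^{-1}DW$ we obtain
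\begin{equation}\label{eqn:residual}
  S-Y^{-1}+Z=R-WD(W-Y^{-1})=R-WDY^{-1}DW .
\end{equation}

Let $\gamma>0$ be the smallest absolute value of a nonzero entry of $X^*$. On the fixed set, $|E_{ij}|=|X^*_{ij}|$ is either zero or at least $\gamma$, so
\begin{equation}\label{eqn:gap}
  |E_{ij}|\le E_{ij}^2/\gamma\quad\text{for all }(i,j)\in F_t .
\end{equation}
We also have $|R_{ij}|\le\|D\|/m^2$ and $\|WDY^{-1}DW\|\le\|D\|^2/m^3$. Inserting \eqref{eqn:residual} into Lemma~\ref{lem:error}, and using \eqref{eqn:gap} to bound $\ip{R}{E}$, we get
\begin{equation}\label{eqn:key}
  \frac{\|E\|^2}{M^2}\le\frac{\|D\|}{\gamma m^2}\,\|E\|^2+\frac{\|D\|^2}{m^3}\,\|E\| .
\end{equation}
Since $D_t\to0$, the first term on the right is eventually at most half of the left side. With $e_t=\|X_t-X^*\|$ and $K=2M^2/m^3$, this leaves
\[
  e_{t+1}\le K\|D_t\|^2\quad\text{for all large }t.
\]
In particular $X_t\to X^*$. Eventually $K\|D_t\|\le1/2$ as well, and then $\|D_t\|\le e_t+e_{t+1}\le e_t+\|D_t\|/2$. Hence $\|D_t\|\le2e_t$ and $e_{t+1}\le4Ke_t^2$.
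\end{proof}

\section{A Degenerate Example}\label{sec:example}

The original proof reduces \QUIC to a smooth constrained Newton method. It does so through the assertion that $(X_t)_{ij}=0$ for all large $t$ whenever $X^*_{ij}=0$ and $\lambda_{ij}>0$ \citep[Lemma~8]{HSDR13}. Identification statements of this kind normally require the strict inequality $|(S-(X^*)^{-1})_{ij}|<\lambda_{ij}$; see \citet{PLS18} for first-order methods. The following example shows that, without it, the assertion fails for \QUIC too.

Take $0<\lambda<1$ and
\[
  S=\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix},\qquad
  \Lambda=\begin{pmatrix}0&\lambda\\\lambda&0\end{pmatrix},\qquad
  P=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Since $I-S=\Lambda\in\partial h(I)$, the optimum is $X^*=I$. Let $X=I-\epsilon P$ with $0<\epsilon\le\theta$. No entry of $X$ is zero, so all variables are free. Put $D=\epsilon(1-\epsilon)P$. Using $P^2=P$, we find
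\[
  W=I+\frac{\epsilon}{1-\epsilon}P,\qquad WDW=\frac{\epsilon}{1-\epsilon}P,\qquad X+D=I-\epsilon^2P .
\]
Thus $W-S-WDW=\Lambda$, which lies in $\partial h(X+D)$ because $(X+D)_{12}>0$. By \eqref{eqn:newton}, $D$ is the Newton direction. Here $r=\epsilon\le\theta$, so the full step is accepted. Starting from $X_0=I-\epsilon P$, \QUIC therefore produces
\[
  X_t=I-\epsilon^{2^t}P,
\]
which is the classical Newton--Schulz iteration $X_{t+1}=2X_t-X_t^2$. We have $(X_t)_{12}>0$ for every $t$, although $X^*_{12}=0$. Theorem~\ref{thm:main} applies to this instance all the same. Indeed $\|X_{t+1}-X^*\|=\|X_t-X^*\|^2$ for all $t$, which also shows that the exponent $2$ in the theorem cannot be improved.

\end{document}
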